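# ONE-LAYER TRANSFORMERS ON SYMMETRIC TASKS: A GROUP-INVARIANCE THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which permutation-invariant problems a one-layer softmax transformer can solve. Fix the alphabet, the number $H$ of heads and the depth of the ReLU feed-forward block. If a transformer with $s$ gates solves such a problem, using any positional encoding, dimension and precision, then the answer is determined by the signs of $s^{O(1)}$ polynomials of degree at most $H$ in the letter counts. Conversely, such a problem is solved without positional encoding by $s^{O(1)}$ gates and a constant, generally larger, number of heads. The letter embeddings may depend on the input length $N$. As an application, $k$ heads with an additive encoding and no gates solve a problem for which $k-1$ heads need $N^{\Omega(1)}$ gates at every fixed feed-forward depth.

---

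Many tasks used to probe transformers depend only on how often each letter occurs. Majority and parity are the usual examples. A model solving such a task need not respect its symmetry, since the positional encoding gives it separate real parameters at every position. With two layers this freedom is enough to compute parity (Chiang & Cholak, 2022), and changing the encoding yields every symmetric Boolean function (Dooley et al., 2026). What can a single layer do with it?

For the sign of one polynomial, the Group-Invariance Theorem of Minsky & Papert (1988) says that asymmetry is useless: one can average over all permutations. A feed-forward block defeats this argument, because it combines several signs and none of them has to be symmetric. To separate $k$ heads from $k-1$, Anonymous (2026) recovered the averaging step with Ramsey's theorem. Their lemma describes the task only on a window of counts that is tiny compared with the input length. It shows that no *fixed* transformer with $k-1$ heads solves their task. It does not say which symmetric tasks are solvable, or how many gates a missing head costs.

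**Main result:** We prove a group-invariance theorem that holds on all count vectors and has polynomial overhead. For a fixed alphabet, a fixed number $H$ of heads and a fixed feed-forward depth,

- every symmetric function computed by a one-layer transformer with $s$ ReLU gates is determined by the signs of $s^{O(1)}$ polynomials of degree at most $H$ in the counts (the lower bound);
- every function with such a description is computed without positional encoding by a one-layer transformer with $O(1)$ heads and $s^{O(1)}$ gates (the upper bound).

The bounds do not depend on the input length, the embedding dimension or the precision. For transformers of fixed size they give an exact characterization of the recognizable permutation-invariant languages.

We also separate $k$ heads from $k-1$ heads with an additive encoding in the upper bound and arbitrary encodings in the lower bound. Such a separation was asked for by van Doornmalen et al. (2026), and Anonymous (2026) raised the question for their own task. At fixed feed-forward depth, the gap we obtain is polynomial in the input length.

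Removing positions may increase the number of heads, and the resulting letter embeddings may depend on the length. Our exponents grow quickly with $H$. We do not settle the head hierarchy for two or more layers.

**Related work** Head hierarchies without a feed-forward block are due to Tesfaye et al. (2026) and Rajaraman et al. (2026). With this block, van Doornmalen et al. (2026) separate one head from two, and Anonymous (2026) treats every $k$. We start from the representation of heads as ratios of affine functions, introduced by Kozachinskiy et al. (2026) to rule out parity for fixed one-layer transformers. Hsu (2026) gives a quantitative parity bound, which for ReLU blocks assumes a margin. Ours needs no margin and covers every symmetric function, but it keeps $H$ fixed.

Sälzer et al. (2025) show that multi-layer average-hard-attention transformers *without* positional encodings capture exactly the semialgebraic counting properties. There the model is symmetric by construction. The difficulty here is that only the task is symmetric.

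Our main tool is an anti-concentration lemma. Its last step is the chain argument of Erdős (1945). Fox et al. (2023) bound the probability that a random sum lies exactly on a definable set; we need to bound the probability that a whole convex neighbourhood of the sum crosses a boundary. We also use maximum-volume bases (see Awerbuch & Kleinberg, 2008), linear-programming rounding in the style of Beck & Fiala (1981), and the layer-by-layer counting of Bartlett et al. (1998).

## 1 MODEL AND MAIN RESULT

Let $\Sigma$ be a finite alphabet and $[N]=\{1,\dots,N\}$. For $w\in\Sigma^N$, let $n(w)\in\mathbb N^\Sigma$ be its vector of letter counts. A function $f:\Sigma^N\to\{0,1\}$ is *symmetric* if $f(w)$ depends only on $n(w)$. It has an *$(M,H)$-description* if there are real polynomials $p_1,\dots,p_M$ of degree at most $H$ and a Boolean function $F$ such that

$$f(w)=F\big(\mathbf 1\{p_1(n(w))>0\},\dots,\mathbf 1\{p_M(n(w))>0\}\big)\qquad\text{for all }w\in\Sigma^N .$$

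A one-layer transformer at length $N$ has an arbitrary embedding $e:[N]\times\Sigma\to\mathbb R^D$ and a readout position $\rho$. Put

$$\omega_{b,h}(i,a)=\exp\langle W_Q^h e(\rho,b),\,W_K^h e(i,a)\rangle .$$

On a word with $w_\rho=b$, head $h$ outputs

$$\frac{\sum_{i=1}^N \omega_{b,h}(i,w_i)\,W_V^h e(i,w_i)}{\sum_{i=1}^N \omega_{b,h}(i,w_i)}. \tag{1}$$

The feed-forward block has $d$ layers of gates; we call $d$ the *depth*. Each gate applies ReLU to an affine function of the head outputs, the residual vector $e(\rho,w_\rho)$ and the gates of earlier layers. The word is accepted when a final affine function of all these values is positive. All parameters are arbitrary reals.

The transformer is *position-free* if $e(i,a)$ does not depend on $i$. A language is recognized by a *fixed* transformer if only $e$ and $\rho$ change with $N$, as in Anonymous (2026).

**Theorem 1.1.** *Fix $\Sigma$, $H\ge1$ and $d\ge0$. There is a constant $C$ such that, for all $N$ and all $s\ge2$, every symmetric function on $\Sigma^N$ computed by a one-layer transformer with $H$ heads, depth $d$ and at most $s$ gates has an $(s^C,H)$-description.*

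**Theorem 1.2.** *Fix $\Sigma$ and $H\ge1$. There is a constant $C$ such that every function with an $(M,H)$-description, $M\ge2$, is computed by a position-free one-layer transformer with at most $C$ heads, depth $2$ and at most $M^C$ gates. It is also computed by a position-free one-layer transformer in which everything except the embedding depends only on $\Sigma$, $H$ and $M$.*

Together these give the following.

**Corollary 1.3.** *For a permutation-invariant language $L\subseteq\Sigma^+$, the following are equivalent.*

1. *A fixed one-layer transformer recognizes $L$.*
2. *There are $M$ and $H$ such that $L$ has an $(M,H)$-description at every length.*
3. *A fixed position-free one-layer transformer recognizes $L$.*

For example, suppose a symmetric Boolean function changes value $A\geq 1$ times as the number of ones runs from $0$ to $N$. Each polynomial in a description accounts for at most $2H$ changes, so $A\le 2Hs^C$. Conversely, one uniform head and $2A$ gates in one layer suffice. For fixed $H$ and $d\ge1$, this determines the necessary number of gates up to a polynomial.

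For the separation, present $x,y\in\{0,1\}^N$ as the word $x_1y_1\dots x_Ny_N$, write $|x|$ for the number of ones in $x$, and define

$$\mathsf{Harm}_{k,N}(x,y)=\mathbf 1\Big\{\sum_{j=1}^k\frac{j\,(|y|-|x|)}{2N+j\,(|x|+|y|)}>\frac12\Big\}.$$

**Theorem 1.4.** *Fix $k\ge2$. A one-layer transformer with $k$ heads, no gates and an additive length-independent embedding computes $\mathsf{Harm}_{k,N}$ for every $N$. For every $d$ there is $c>0$ such that, for all large $N$, any one-layer transformer with fewer than $k$ heads and depth $d$ that computes $\mathsf{Harm}_{k,N}$ has at least $N^c$ gates.*

We use one standard counting fact. For fixed $H$ and $\Sigma$, and any $M\ge2$ polynomials of degree at most $H$ on $\mathbb R^\Sigma$,

$$\text{the vector }\big(\mathbf 1\{p_j(n)>0\}\big)_{j\le M}\text{ takes at most }M^{O(1)}\text{ values}. \tag{2}$$

This is the theorem of Warren (1968), applied after subtracting a small positive constant from each $p_j$.

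## 2 THE LOWER BOUND

### 2.1 From heads to sums

Given $Y\subseteq\mathbb R^{m_0}$, a *$Y$-test* on $\mathbb R^m$ is the preimage of $Y$ under an affine map. A set $X\subseteq\mathbb R^m$ is *decided in $d$ rounds of $Q$ tests* if membership in $X$ is determined by a $d$-round procedure that asks, in each round, about membership in at most $Q$ tests. The tests may depend on the answers from earlier rounds.

Let $Y_H\subseteq\mathbb R^{2H+1}$ consist of the points $(\beta,A_1,\dots,A_H,Z_1,\dots,Z_H)$ with

$$\beta\prod_{h}Z_h+\sum_h A_h\prod_{g\ne h}Z_g>0. \tag{3}$$

An *$H$-test* is a $Y_H$-test whose affine map has constant $\beta$-coordinate. It is the positivity set of a polynomial of degree at most $H$.

**Proposition 2.1.** *Consider a transformer with $H$ heads, depth $d$ and at most $s$ gates, where $s\ge2$. Put $m=3|\Sigma|Hs$. There are vectors $v(i,a)\in\mathbb R^m$ and a set $X\subseteq\mathbb R^m$, decided in $d+2$ rounds of $m$ $H$-tests, such that*

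$$w\text{ is accepted}\iff S(w):=\sum_{i=1}^N v(i,w_i)\in X. \tag{4}$$

*Proof.* The feed-forward block uses at most $s+1$ affine functions. Let $\varphi_{j,h}$ be the linear functional through which the $j$-th of them reads head $h$. For all $b,h,j$, give $v(i,a)$ the coordinates

$$\mathbf 1\{i=\rho,\ a=b\},\qquad \omega_{b,h}(i,a),\qquad \omega_{b,h}(i,a)\,\varphi_{j,h}\big(W_V^he(i,a)\big).$$

There are at most $|\Sigma|(1+H(s+2))\le m$ of them, and we pad with zeros. Call the corresponding coordinates of the sum $I_b$, $Z_{b,h}$ and $A_{b,h,j}$.

The first round asks which $I_b$ are positive. These are $H$-tests: take $A_1=I_b$, all $Z_h=1$, and the other entries zero. We reject unless exactly one $I_b$ is positive. On $S(w)$ this identifies $b=w_\rho$.

Suppose we know $b$ and which gates of the earlier layers are active. Then each preactivation in the next layer equals $\beta+\sum_hA_h/Z_{b,h}$, where $\beta$ is a known constant and $A_h$ is a known linear combination of the $A_{b,h,j}$. On $S(w)$ the denominators are positive, so (3) tests whether this preactivation is positive. We use one round for each layer and one for the output. □

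**Plan of the lower-bound proof.** We would like to replace each $v(i,a)$ by its average over the positions, which would make $S(w)$ a linear function of the counts. For every count vector, some word has its sum close to this averaged point. The trouble is that the boundary of $X$ may pass between the two points, however close they are.

We therefore set aside polynomially many positions, chosen so that rearranging their letters moves the sum, in every direction, by an amount at least comparable to the rounding error. We arrange their letters at random. By symmetry, the correct answer does not change. Section 2.2 shows that after this random shift the boundary of $X$ is unlikely to separate the two points. Section 2.3 chooses the positions and performs the rounding.

### 2.2 An anti-concentration lemma

For Theorem 1.1, the word *definable* below may be read as *semialgebraic*. The proofs work in any o-minimal expansion of the real field. A family $(X_\theta)$ is definable if the set $\{(\theta,x):x\in X_\theta\}$ is.

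We use $C^1$ cell decomposition (van den Dries, 1998, Chapter 7, Theorem 3.2). It says that every definable subset of $\mathbb R^{l+1}$ is a finite union of cells. Each cell lies over a definable set $E\subseteq\mathbb R^l$. It is either the graph of a function on $E$, or the open band between two such graphs, where $\pm\infty$ is allowed as a boundary. Each function involved extends to a definable $C^1$ function on an open set containing $E$.

For a nonempty compact set $K\subseteq\mathbb R^m$ and $\lambda\in\mathbb R^m$, define the width

$$\operatorname{wd}_\lambda K=\max_{x,x'\in K}\langle\lambda,x-x'\rangle .$$

Widths add under Minkowski sums and are unchanged by taking convex hulls. An inequality written without $\lambda$ is asserted for every $\lambda$.

Let $Q\ge2$ be an integer and $B$ a nonempty compact convex set. A *$Q$-ladder over $B$* is a sequence $U_1,\dots,U_T$ of $r$-tuples of points, where $2\le r\le Q$ and repetitions are allowed, such that

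$$\operatorname{wd}U_j\le Q\operatorname{wd}U_i\quad(i<j),\qquad \operatorname{wd}B\le Q\operatorname{wd}U_i\quad(\text{all }i). \tag{5}$$

Its *random sum* $\sigma$ adds one uniformly chosen entry from each tuple, independently. A $Q$-ladder is a $Q'$-ladder for every $Q'\ge Q$. Translating $B$, or applying a linear map to everything, preserves (5).

We will split a ladder into its last $T'$ tuples, the *tail*, and the remaining ones, the *front*. By (5),

$$\text{the front is a }(T'+1)Q\text{-ladder over }\ B'=B+\sum_{j\in\text{tail}}\operatorname{conv}U_j. \tag{6}$$

If $\sigma'$ is the part of $\sigma$ that comes from the front, then $\sigma+B\subseteq\sigma'+B'$.

Say that $X$ *cuts* $K$ if $K$ meets both $X$ and its complement.

**Lemma 2.2.** *For every definable family $(X_\theta)$ of subsets of $\mathbb R^m$ there is an integer $C$ with the following property. For all $\theta$ and $Q\geq 2$, and every $Q$-ladder of length at least $Q^C$ over any $B$,*

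$$\Pr[X_\theta\text{ cuts }\sigma+B]\le 1/Q .$$

*Proof.* Call a family *good* if it has this property. A Boolean combination of $b$ good families is good: it cuts a set only if one of them does, so we can use $bQ$ in place of $Q$ and take a union bound.

We use induction on $m$. The case $m=0$ is trivial. Let $\pi$ delete the last coordinate. By cell decomposition in the joint space of $(\theta,x)$, the family is a Boolean combination of families of two kinds. The first kind is $E_\theta\times\mathbb R$, which is good by the induction hypothesis applied to the projected ladder. The second kind is

$$X_\theta=\{x:\pi x\in E_\theta,\ g(x)>0\},\qquad g(x)=\pm\big(x_m-\psi(\theta,\pi x)\big),$$

where $\psi$ is definable and $C^1$ near $E$. It remains to treat this kind.

The gradient of $g$ depends only on $\theta$ and $\pi x$. Hence the sets

$$E_{\theta,z}=\{\pi x\in E_\theta:\langle\nabla g(x),z\rangle\ge0\},\qquad z\in\mathbb R^m,$$

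form a definable family in $\mathbb R^{m-1}$. It is good, say with constant $C'$.

Put $T'=4Q^5$ and $Q'=8Q^8$. Choose $C$ so that $Q^C\ge T'+(Q')^{C'}$ for all $Q\geq 2$. Split off a tail of length $T'$. By (6), the front is a $Q'$-ladder over $B'$. Let $K=\sigma'+B'$, which is convex.

*The front fixes the order of the directional derivatives.* Let $z$ range over the differences of two entries of the same tail tuple. There are at most $T'Q^2$ such vectors, including $0$. With probability at least

$$1-T'Q^2/Q'=1-\frac1{2Q},$$

none of the sets $E_{\theta,z}$ cuts $\pi K$. Fix such a $\sigma'$. Since $E_{\theta,0}=E_\theta$, either $\pi K$ misses $E_\theta$ or $\pi K\subseteq E_\theta$. In the first case $K$ misses $X_\theta$ and nothing is cut, so assume the second.

For each tail tuple $U_j$, the order of the numbers $\langle\nabla g(x),u\rangle$, $u\in U_j$, is now the same at all $x\in K$. Choose two entries $u_j^-$ and $u_j^+$, with different indices, that attain the minimum and the maximum. Then

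$$\langle\nabla g(x),u_j^+-u_j^-\rangle=\operatorname{wd}_{\nabla g(x)}U_j\qquad\text{for all }x\in K. \tag{7}$$

*The tail moves $g$ monotonically.* Condition on the set $I$ of tail tuples in which one of these two indices is chosen, and on the choices in the other tail tuples. What remains random is a uniform subset $A\subseteq I$, consisting of the $j$ for which $u_j^+$ is chosen. Write $\sigma_A$ for the total sum. Call $A$ *bad* if $X_\theta$ cuts $\sigma_A+B$.

Suppose that $A\subseteq A'$ and $|A'\setminus A|\ge Q$. Take $x\in\sigma_A+B$ and $x'\in\sigma_{A'}+B$. The segment between them lies in $K$. If $\lambda$ is the gradient of $g$ at any point of it, then (7) and (5) give

$$\langle\lambda,x'-x\rangle\ \ge\sum_{j\in A'\setminus A}\operatorname{wd}_\lambda U_j-\operatorname{wd}_\lambda B\ \ge\ 0 .$$

Thus $g(x)\le g(x')$. If both $A$ and $A'$ were bad, we could choose $g(x)>0\ge g(x')$, a contradiction. So every chain of subsets of $I$ contains at most $Q$ bad sets.

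A uniformly random maximal chain contains a given set $A$ with probability $1/\binom{|I|}{|A|}$. The number of bad sets is therefore at most

$$Q\binom{|I|}{\lfloor |I|/2\rfloor}\le \frac{Q\,2^{|I|}}{\sqrt{|I|+1}} .$$

The size $|I|$ is binomial with parameters $T'$ and $2/r$, so

$$\mathbb E\frac1{|I|+1}\le\frac r{2(T'+1)}\le \frac Q{T'} .$$

By Jensen's inequality, given $\sigma'$, the probability of a cut is at most $Q\sqrt{Q/T'}=1/(2Q)$. Adding the failure probability of the front proves the lemma. □

The next lemma allows many tests, chosen adaptively. Its constant does not depend on the ambient dimension.

**Lemma 2.3.** *For every definable set $Y$ and every $d$ there is an integer $C_d$ with the following property. Let $m$ be arbitrary, and let $X\subseteq\mathbb R^m$ be decided in $d$ rounds of $Q$ $Y$-tests. Then every $Q$-ladder of length at least $Q^{C_d}$ over any $B$ satisfies*

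$$\Pr[X\text{ cuts }\sigma+B]\le1/Q .$$

*Proof.* For a single $Y$-test, apply its affine map to $B$ and the linear part of that map to the tuples. Lemma 2.2 for the set $Y$ then applies, with a constant $C_Y$ that depends only on $Y$.

We use induction on $d$. If $d=0$, then $X$ is empty or the whole space. Otherwise put $T'=(2Q)^{C_{d-1}}$ and $Q'=2Q^2(T'+1)$. Choose $C_d$ so that $Q^{C_d}\ge T'+(Q')^{C_Y}$ for all $Q\geq 2$, and split off a tail of length $T'$.

By (6) and a union bound, with probability at least $1-Q/Q'\ge1-1/(2Q)$ no first-round test cuts $\sigma'+B'$. In that case $X$ agrees on $\sigma'+B'$ with a set decided in $d-1$ rounds. The tail is a $2Q$-ladder over $\sigma'+B$. By the induction hypothesis, the conditional probability of a cut is at most $1/(2Q)$. □

### 2.3 From words to counts

Fix vectors $v(i,a)\in\mathbb R^m$ and a set $\Gamma\subseteq\Sigma$ of $q\ge2$ letters. An *assignment* on a set $J$ of positions is a map $w:J\to\Gamma$, and its *sum* is $\sum_{i\in J}v(i,w_i)$. Exchanging the letters at two positions changes the sum by a *swap vector*

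$$\delta(i,j,a,b)=v(i,a)+v(j,b)-v(i,b)-v(j,a).$$

Let $D(J)$ be the convex hull of the swap vectors with $i,j\in J$ and $a,b\in\Gamma$. For nonempty $J$, it contains the origin and is symmetric about it.

**Lemma 2.4.** *If $|J|\ge2mq$, there are a set $G\subseteq J$ of $2mq$ positions and $2m$ assignments on $G$, each using every letter of $\Gamma$ exactly $2m$ times, whose tuple of sums $U$ satisfies*

$$\operatorname{wd}D(J)\le2m\operatorname{wd}U,\qquad \operatorname{wd}U\le2mq\operatorname{wd}D(J). \tag{8}$$

*Proof.* Among the swap vectors of $J$, choose a basis of their span with maximum volume. Pad it with zeros to a list $\delta_1,\dots,\delta_m$. By Cramer's rule, every swap vector is a combination of this list with coefficients in $[-1,1]$. Hence

$$\operatorname{wd}_\lambda D(J)\le2m\max_l|\langle\lambda,\delta_l\rangle| .$$

Let $G$ contain the at most $2m$ positions used by the basis. A nonzero swap vector has $i\ne j$ and $a\ne b$. Each $\delta_l$ is therefore the difference of the sums of two assignments on $G$ with the required counts; if $\delta_l=0$, we take the same assignment twice. These $2m$ assignments satisfy the first inequality.

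Any two of them are connected by at most $2mq$ exchanges of letters. This gives the second inequality. □

**Lemma 2.5.** *Let $J$ be nonempty and put $\bar v_a=|J|^{-1}\sum_{i\in J}v(i,a)$. For all nonnegative integers $(n_a)_{a\in\Gamma}$ with total $|J|$, some assignment on $J$ with these counts has its sum in*

$$\sum_{a\in\Gamma} n_a\bar v_a+2(m+q)\,D(J).$$

*Proof.* Consider the nonnegative matrices $(x_{ia})_{i\in J,\,a\in\Gamma}$ with

$$\sum_a x_{ia}=1,\qquad\sum_i x_{ia}=n_a,\qquad\sum_{i,a}x_{ia}v(i,a)=\sum_an_a\bar v_a .$$

They form a polytope, which contains the matrix $x_{ia}=n_a/|J|$. There are $|J|+q+m$ equations, so a vertex $x$ has at most that many nonzero entries. Every row has a nonzero entry, so at most $m+q$ rows are not integral.

On these rows the column sums are integers, and they add up to the number of rows. Replace these rows by unit rows with the same column sums. The resulting matrix $y$ is an assignment with counts $n_a$.

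The difference $z=y-x$ has zero row and column sums, and $\sum_{i,a}|z_{ia}|\le2(m+q)$. Thus, for any fixed $i_0\in J$ and $a_0\in\Gamma$,

$$\sum_{i,a}z_{ia}v(i,a)=\sum_{i,a}z_{ia}\,\delta(i,i_0,a,a_0)\ \in\ 2(m+q)D(J).\qquad\square$$

Now fix a definable set $Y$ and a number $d$ of rounds. With $C_d$ from Lemma 2.3, put

$$Q=8|\Sigma|m^2,\qquad T=Q^{C_d}.$$

The *type* of a word with counts $n$ is the vector $\big(\min\{n_a,2mT+1\}\big)_{a\in\Sigma}$.

**Proposition 2.6.** *Suppose that $f(w)=\mathbf 1\{\sum_iv(i,w_i)\in X\}$ is symmetric on $\Sigma^N$, where $X\subseteq\mathbb R^m$ is decided in $d$ rounds of $m$ $Y$-tests. For every type there are an affine map $\alpha:\mathbb R^\Sigma\to\mathbb R^m$ and a list of $(2m)^T$ vectors such that, for $\sigma$ drawn uniformly from the list and for every word $w\in\Sigma^N$ of that type,*

$$\Pr\big[f(w)=\mathbf 1\{\alpha(n(w))+\sigma\in X\}\big]\ge\frac23. \tag{9}$$

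*Proof.* Fix a type that occurs. Let $\Gamma$ be the set of letters with $n_a>2mT$, and let $q=|\Gamma|$. If $q\le1$, the type and $N$ determine the counts. We then take $\sigma=0$ and let $\alpha$ be constantly equal to the sum of one word of this type. So assume $q\ge2$.

The type determines the counts of the letters outside $\Gamma$. Place these letters on fixed positions, and let $c$ be their contribution to the sum. The set $J_0$ of remaining positions has more than $2mqT$ elements.

For $t=1,\dots,T$, apply Lemma 2.4 to $J_{t-1}$ to obtain $G_t$ and $U_t$, and put $J_t=J_{t-1}\setminus G_t$. The set $J_T$ is nonempty. Let $B=2(m+q)D(J_T)$. The sets $D(J_t)$ decrease, so (8) gives

$$\operatorname{wd}U_j\le4m^2q\operatorname{wd}U_i\quad(i<j),\qquad\operatorname{wd}B\le4m(m+q)\operatorname{wd}U_i\quad(\text{all }i).$$

Thus $U_1,\dots,U_T$ is a $Q$-ladder over every translate of $B$. Let $\sigma$ be its random sum. With the averages $\bar v_a$ taken over $J_T$, define

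$$\alpha(n)=c+\sum_{a\in\Gamma}(n_a-2mT)\,\bar v_a .$$

Let $w$ have the given type, and put $n=n(w)$. Each outcome of $\sigma$ fills $G_1,\dots,G_T$ with exactly $2mT$ copies of each letter of $\Gamma$. Fill $J_T$ by Lemma 2.5, with counts $n_a-2mT$. This gives a word $w'$ with $n(w')=n$ whose sum lies in $\alpha(n)+\sigma+B$. The same set contains the point $\alpha(n)+\sigma$. If $X$ does not cut it, then

$$\mathbf 1\{\alpha(n)+\sigma\in X\}=f(w')=f(w).$$

By Lemma 2.3, this happens with probability at least $1-1/Q\ge2/3$. □

### 2.4 Conclusion

*Proof of Theorem 1.1.* Proposition 2.1 gives a representation (4) with $m=O(s)$. The rest of the proof uses only this representation. Apply Proposition 2.6 with $Y=Y_H$ and $d+2$ rounds. Then $T=m^{O(1)}$, and there are $m^{O(1)}$ types. Fix one of them.

We first shorten the list of shifts. The whole decision procedure for $X$ contains at most $2^{O(m)}$ tests. For each $\sigma$, a test applied to $\alpha(n)+\sigma$ asks whether a polynomial of degree at most $H$ in $n$ is positive. Over all $(2m)^T$ shifts, this gives $2^{m^{O(1)}}$ polynomials. By (2), as $n$ varies there are at most $K=2^{m^{O(1)}}$ different functions

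$$\sigma\mapsto\mathbf 1\{\alpha(n)+\sigma\in X\}.$$

For a word $w$ of our type, (9) says that this function equals $f(w)$ on at least two thirds of the list.

Draw an odd number $l>18\ln K$ of independent shifts, with $l=m^{O(1)}$. By Hoeffding's inequality, the majority vote is wrong for a given such function with probability at most $e^{-l/18}<1/K$. Hence some choice of $l$ shifts gives the correct vote on every word of the type.

Next, fix one chosen shift and run the procedure on $\alpha(n)+\sigma$. By (2), each history of answers has at most $m^{O(1)}$ continuations in the next round as $n$ varies. There are $d+2$ rounds, so only $m^{O(1)}$ polynomials are ever asked about.

Collect these polynomials over all chosen shifts and all types. Add the polynomials $n_a-j$ for $a\in\Sigma$ and $0\le j\le2mT$, whose signs determine the type. We obtain $m^{O(1)}=s^{O(1)}$ polynomials of degree at most $H$ whose signs determine $f$. □

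**Remark 2.7.** For fixed transformers, the argument is not tied to ReLU. Let the feed-forward block be any fixed function definable in an o-minimal expansion of the real field. This includes networks built from GELU, SiLU, gating and layer normalization (Wilkie, 1999).

Record the readout letter, the residual vector, and all numerators and denominators of (1) as coordinates of $S(w)$. Then (4) holds with one definable set $X$ for all $N$. In Proposition 2.6 with $Y=X$, the numbers of types and shifts are constant. So if the recognized language is permutation-invariant, its count vectors at each length are cut out by a member of a single definable family. The parameters of the family are the shifts and the coefficients of the maps $\alpha$. Over two letters, o-minimality then bounds the number of times the answer changes, uniformly in $N$.

## 3 THE UPPER BOUND

*Proof of Theorem 1.2.* There are finitely many count vectors at length $N$. After subtracting a small positive constant from each $p_j$, we may assume that none of them vanishes at a count vector. Since $\sum_an_a/N=1$, we may also assume that each $p_j$ is homogeneous of degree $H$. Powers of linear forms span the homogeneous polynomials of a given degree. Fix linear forms $\ell_1,\dots,\ell_r$, depending only on $\Sigma$ and $H$, whose $H$-th powers span those of degree $H$.

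We produce one such power with $H$ heads. As in Anonymous (2026), the heads are combined by partial fractions. Let $\ell(n)=\sum_a c_an_a$ and let $\varepsilon>0$ be small. For $j\in[H]$, let head $j$ give the letter $a$ the unnormalized weight

$$\omega_{j,a}=1/N+j\varepsilon c_a>0$$

and the value $1/(N\omega_{j,a})$. To do so, store the numbers $1$, $\log\omega_{j,a}$ and $1/(N\omega_{j,a})$ in the embedding of $a$, and use them as query, key and value. The head outputs $1/(1+j\varepsilon\ell(n))$. Hence a fixed affine combination of the $H$ outputs equals

$$G_\ell=\sum_{j=0}^H\frac{(-1)^j\binom Hj}{1+j\varepsilon\ell}=\frac{H!\,\varepsilon^H\ell^H}{\prod_{j=1}^H(1+j\varepsilon\ell)}=H!\,\varepsilon^H\big(\ell^H+O(\varepsilon)\big). \tag{10}$$

For the first claim, use $rH$ heads to obtain $G_{\ell_1},\dots,G_{\ell_r}$. For small $\varepsilon$, each $p_j$ has the same sign on all count vectors as some linear combination $y_j$ of these quantities. Scale it so that $|y_j|\ge1$ there. The first layer of gates computes

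$$\operatorname{ReLU}(y_j)-\operatorname{ReLU}(y_j-1)=\mathbf 1\{p_j>0\}.$$

The second layer has one gate for each accepted pattern of these bits that occurs. This gate applies ReLU to one minus the Hamming distance from the pattern. The output is the sum of the second layer. By (2), there are $M^{O(1)}$ gates.

For the second claim, write the function as a disjunction of exactly $2^M$ conjunctions of $M$ conditions $p_{ij}>0$. Each $p_{ij}$ is $p_j$, $-p_j$, or the homogenized constant $-1$. Separating positive and negative coefficients and taking $H$-th roots, write

$$p_{ij}=\sum_{t=1}^r\Big((\ell^+_{ijt})^H-(\ell^-_{ijt})^H\Big),$$

where each $\ell^\pm_{ijt}$ is a multiple of $\ell_t$, possibly zero. Give each of these forms its own $H$ heads, and output

$$\max_i\min_j\sum_{t=1}^r\big(G_{\ell^+_{ijt}}-G_{\ell^-_{ijt}}\big).$$

This is a ReLU network that depends only on $\Sigma$, $H$ and $M$. By (10), for small $\varepsilon$ it is positive exactly on the accepted words. The length, the polynomials and $\varepsilon$ enter only through the embedding. □

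## 4 THE COST OF A MISSING HEAD

*Proof of Theorem 1.4.* For the construction, take the additive embedding

$$e(i,b)=\big(1,(-1)^i,0\big)+(0,0,b).$$

Head $j\in[k]$ has query $\log(j+1)$, key $b$ and value $(-1)^i$. Its weight on a bit $b$ is $1+jb$, so it outputs

$$\frac{j(|y|-|x|)}{2N+j(|x|+|y|)} .$$

The transformer adds these outputs and subtracts $1/2$.

For the lower bound, add unused heads so that $H=k-1$. Suppose there are at most $s$ gates, with $s\ge2$. Restrict to inputs with $x_iy_i=0$ for all $i$, and regard each pair $x_iy_i\in\{00,10,01\}$ as one letter. Adding the two vectors of each pair in (4) gives a representation of the same kind for a symmetric function over three letters.

By Section 2.4, this function has an $(M,k-1)$-description with $M=s^{O(1)}$. We write its polynomials in the affine coordinates

$$t=\frac{|x|+|y|}N,\qquad u=\frac{|y|-|x|}N .$$

Discard zero polynomials, and scale the others so that their largest coefficient has absolute value $1$. Constants below depend only on $k$.

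Put $R(t)=\prod_{j=1}^k(2+jt)$. An input is accepted exactly when

$$u>\gamma(t):=\frac{R(t)}{2R'(t)} .$$

For $t\in[1/2,1]$ we have $tR'(t)/R(t)=\sum_j jt/(2+jt)\ge1/5+1/3>1/2$, and so $0<\gamma(t)<t$.

There are at least $N/2$ multiples $t$ of $1/N$ in $[1/2,1]$. For each of them, $u$ runs from $-t$ to $t$ in steps of $2/N$, and the answer changes as $u$ passes $\gamma(t)$. Some polynomial $p$ of the description is positive at exactly one end of that step. It therefore vanishes at a point within $2/N$ of $(t,\gamma(t))$. Its gradient is bounded on $[-1,1]^2$, so

$$|p(t,\gamma(t))|=O(1/N). \tag{11}$$

Say that $p$ *serves* $t$. We bound the number of values that one polynomial can serve. The expression

$$\hat p(t)=(2R'(t))^{k-1}\,p(t,\gamma(t))$$

is a polynomial of degree at most $\kappa=k(k-1)$.

The linear map $p\mapsto\hat p$ is injective on polynomials of degree less than $k$. Indeed, $R$ has simple roots, so $R$ and $R'$ are coprime, and $2uR'(t)-R(t)$ is irreducible of degree $k$. If $\hat p=0$, then $p$ shares infinitely many zeros with this polynomial. By Bézout's theorem $p$ is divisible by it, and hence $p=0$. Compactness now gives $\max_{[0,1]}|\hat p|=\Omega(1)$ for every normalized $p$.

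Suppose $p$ serves $K\ge2(\kappa+1)$ values. Choose $\kappa+1$ of them at mutual distance at least $K/(2(\kappa+1)N)$. Lagrange interpolation at these points, together with (11), gives

$$\Omega(1)=\max_{[0,1]}|\hat p|=O\Big(\frac1N\Big(\frac NK\Big)^{\kappa}\Big).$$

Thus every polynomial serves $O(N^{1-1/\kappa})$ values. At least $N/2$ values must be served, so $M=\Omega(N^{1/\kappa})$. Since $M=s^{O(1)}$, we conclude that $s\ge N^c$ for some $c=c(k,d)>0$ and all large $N$. □

## AI TOOLS USAGE

This paper, including its proofs, was written by a language model. The proofs have not been machine-checked.
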